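\documentclass[letterpaper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\isdef}{\stackrel{\triangle}{=}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\BBQ}{{\mathbb Q}}
\newcommand{\BBF}{{\mathbb F}}
\newcommand{\rmT}{{\rm T}}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\dist}{dist}

\title{Morse's Conjecture on the Sign of the Input Gain Holds for Locally Lipschitz Semialgebraic Controllers of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper shows that the sign of the input gain is indispensable for global adaptive regulation by algebraic control laws.
Morse conjectured that no smooth time-invariant controller regulates an unstable first-order plant, from all plant and controller initial states, when this sign is unknown.
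Nussbaum refuted the conjecture with a transcendental controller and confirmed it for rational controllers with one state.
This paper proves the conjecture for locally Lipschitz semialgebraic controllers with any finite number of states.
For any two gains of opposite sign, one of the two closed loops has a solution that stays at or above an open-loop solution for as long as it exists.
Such solutions may be exceptional, as an example shows.
The proof rests on a new existence theorem for trajectories, which combines an Euler characteristic with the model theory of Hardy fields.
The result is applied to multi-input linear plants and to the altitude and roll loops of a bicopter.
\end{abstract}

\noindent\textbf{keywords:} adaptive control, unknown control direction, Nussbaum gain, semialgebraic feedback, Hardy field.

\section{INTRODUCTION}

Adaptive control is used in multicopters and many other systems whose input map contains unknown parameters.
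Lyapunov-based designs \cite{kkk} dispense with the values of these parameters but not with their signs.
For example, Portella Delgado and Goel \cite{pg} control a bicopter by estimating the reciprocals of its input gains, so that no estimate is inverted and the signs are the only prior information.
Recent robust adaptive schemes make the same assumption \cite{dads}.
It is natural to ask whether more estimates, filters, or dynamic extensions could remove the signs too.

The question goes back to Morse \cite{morse}, who conjectured that no smooth time-invariant controller regulates $\dot y=y+bu$ for all $b\neq0$ and all initial states.
Nussbaum \cite{nussbaum} constructed an analytic controller that does, using a gain that changes sign infinitely often.
He also proved that no rational controller \emph{with one state} does.
Later sign-free methods use oscillating gains or switching \cite{wb,martensson,survey}, or an external dither \cite{sk,lu}.
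We know of no extension of Nussbaum's impossibility theorem to controllers with two or more states.
Degree arguments \cite{kz,kvalheim} rule out an asymptotically stable equilibrium, but Morse's problem asks for neither stability nor uniform bounds.
Indeed, Nussbaum's controller shows that topology alone cannot give an obstruction.

This paper proves Morse's conjecture for time-invariant controllers of every finite order whose equations are locally Lipschitz and semialgebraic.
This class contains all polynomial controllers and all rational controllers with nonvanishing denominators.
It also allows normalization, saturation, dead zones, and Lipschitz projection onto a ball or box.
The obstruction already appears with two known gains of opposite sign, and it does not require the controller state to be bounded.
It persists when that state is confined to an open, forward invariant, semialgebraic set with nonzero Euler characteristic.
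This last condition cannot be dropped.

Unlike the case of one controller state, the closed loop is no longer planar and may be chaotic.
The main technical contribution is a criterion, valid in any dimension, for a trajectory to remain in a given semialgebraic set.
It resembles Wa\.zewski's principle \cite{conley} and the boundary index formula in \cite{pugh}, but it puts no condition on how trajectories touch the boundary, and the set may be unbounded.
The criterion uses the set of points whose immediate past lies in the given set.
For polynomial vector fields, this set was shown to be semialgebraic in \cite{lzz}.
The passage from a formal solution to a true one relies on deep theorems of Aschenbrenner, van den Dries, and van der Hoeven \cite{adh,adh2,vdh}.

Section \ref{sec:prob} formulates the problem.
Section \ref{sec:main} develops the criterion and proves the main theorem.
Section \ref{sec:ex} shows that the theorem is sharp and applies it to linear plants and to the bicopter.
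Section \ref{sec:concl} lists questions that remain open.

\section{Problem formulation}
\label{sec:prob}

Consider the plant
\begin{align}
    \dot y=f(y)+bu, \label{eq:plant}
\end{align}
where $y,u\in\BBR$ and the constant $b\neq0$ is unknown, and the controller
\begin{align}
    u=\alpha(y,z),\qquad \dot z=\beta(y,z), \label{eq:ctrl}
\end{align}
where $z\in\BBR^k$ and $k\geq0$ is arbitrary.
Further plant states whose equations do not contain $b$ can be included in $z$.

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial equations and inequalities.
A map is semialgebraic if its graph is.
We assume that $f,\alpha,\beta$ are defined everywhere, locally Lipschitz, and semialgebraic, and we then call \eqref{eq:ctrl} a \emph{semialgebraic controller}.
Every expression built from sums, products, norms, maxima, minima, and quotients with nonvanishing denominators qualifies.

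A controller \emph{regulates} a plant if every closed-loop solution exists for all $t\geq0$ and the plant state tends to zero.
Morse's problem also requires $z$ to be bounded, which the impossibility results below do not use.

We use standard semialgebraic geometry \cite{bcr,vdd}.
Every semialgebraic set $S$ is a finite disjoint union of cells, and its \emph{Euler characteristic} $\chi(S)$ is the sum of $(-1)^{\dim C}$ over these cells $C$.
Thus
\begin{align*}
    \chi(\BBR^n)=(-1)^n,\qquad \chi((0,1])=\chi([0,\infty))=0.
\end{align*}
The function $\chi$ is additive, multiplicative, and invariant under semialgebraic bijections.
The Euler characteristic of the fibers of a semialgebraic map is a semialgebraic function on the target.
If it has the constant value $c$ over a semialgebraic set $T$, then the preimage of $T$ has Euler characteristic $c\chi(T)$ \cite[Ch.~4]{vdd}.

\section{Necessity of the Sign}
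\label{sec:main}

In this section, we first find trajectories that remain in a prescribed set, and then apply the result to \eqref{eq:plant}, \eqref{eq:ctrl}.

Let $X$ be a locally Lipschitz semialgebraic vector field on $\BBR^n$.
Let $\gamma_p$ be the backward trajectory from $p$, that is, $\dot\gamma_p=-X(\gamma_p)$ and $\gamma_p(0)=p$.
The \emph{immediate past} of $p$ is the germ of $\gamma_p(t)$ for small $t>0$.
For a semialgebraic set $S$, define
\begin{align}
    S^-&\isdef\{p:\gamma_p(t)\in S\text{ for all small }t>0\},\\
    \mu_X(S)&\isdef\chi(S^-).
\end{align}

\subsection{The immediate past}

The first lemma shows that $\mu_X$ is well defined.

\begin{lemma}\label{lem:past}
Let $S$ be semialgebraic.
Then $S^-$ is semialgebraic, and the immediate past of every point lies either in $S$ or in its complement.
Hence $\mu_X$ is finitely additive.
\end{lemma}

\begin{proof}
All estimates below are for fixed $p$ as $t\downarrow0$.

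We first construct semialgebraic maps $\sigma_N(p,t)$ with $\gamma_p(t)=\sigma_N(p,t)+O(t^N)$.
Let $\sigma_1=p$.
Given $\sigma_N$, expand $X(\sigma_N(p,t))$ in a Puiseux series in $t$.
Its components satisfy polynomial equations of degree bounded independently of $p$, so the exponents have a common denominator independent of $p$.
The coefficients are iterated limits, and are thus semialgebraic in $p$.
Let $P(p,t)$ be the sum of the terms of order less than $N$, and set $\sigma_{N+1}=p-\int_0^tP$.
Since $X$ is locally Lipschitz,
\begin{align}
    \dot\sigma_{N+1}=-X(\gamma_p)+O(t^N), \label{eq:picard}
\end{align}
and integration gives the required estimate.

For a closed semialgebraic set $V$, let $\delta_V\isdef\min\{1,\dist(\cdot,V)\}$.
We claim that there is an $N\geq1$ such that, for each $p$, either $p\in V^-$ or
\begin{align}
    \delta_V(\gamma_p(t))\geq t^N\quad\text{for all small }t>0. \label{eq:gap}
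\end{align}
This is trivial for $V=\emptyset$, and we proceed by induction on $\dim V$.
Choose a closed semialgebraic $W\subset V$ of smaller dimension such that $V\setminus W$ is a $C^2$ manifold, on each component of which $X$ is everywhere tangent or nowhere tangent.
Let $X^\perp$ denote the normal part of $X$.
By the \L{}ojasiewicz inequality \cite[Prop.~2.6.4]{bcr}, there is an integer $L\geq1$ such that $\delta_W^L/|X^\perp|$ is bounded on bounded subsets of the nowhere tangent components.
Let $N'$ be the exponent for $W$, and set $N=LN'+2$.

If $p\in W^-$, then $p\in V^-$.
We may thus assume that $\delta_W(\gamma_p(t))\geq t^{N'}$ on some interval $(0,\varepsilon]$.
The semialgebraic function $\delta_V(\sigma_{N+1}(p,t))$ is, for small $t$, either at least $2t^N$ or at most $2t^N$.
The first case gives \eqref{eq:gap}.

In the second case, there is a semialgebraic arc $\eta(t)\in V$ with $\eta-\sigma_{N+1}=O(t^N)$.
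Estimates of semialgebraic arcs can be differentiated, so \eqref{eq:picard} yields $\dot\eta=-X(\eta)+O(t^{N-1})$.
Moreover, $\delta_W(\eta)\geq t^{N'}/2$.
Hence $\eta$ lies in one component $M$ of $V\setminus W$, and $|X^\perp(\eta)|=O(t^{LN'+1})$.
By the choice of $L$, the field $X$ is tangent to $M$.

By Gronwall's inequality, $\gamma_{\eta(t)}(s-t)-\gamma_p(s)=O(t^N)$ uniformly for $t\leq s\leq\varepsilon$.
Since $\delta_W(\gamma_p(s))\geq t^{N'}$, the trajectory from $\eta(t)$ avoids $W$ on this interval when $t$ is small.
It therefore stays in $M$, which is locally invariant and closed in $\BBR^n\setminus W$.
Letting $t\downarrow0$ gives $\gamma_p(s)\in V$, which proves the claim.

The claim gives the stated alternative for $V$.
It also shows that $V^-$ is the semialgebraic set of those $p$ for which $\delta_V(\sigma_{N+1}(p,t))=o(t^N)$.
Finally, every semialgebraic set is a Boolean combination of closed ones.
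\end{proof}

In particular, every semialgebraic function has a constant sign, possibly zero, on the immediate past of each point.

\subsection{Crossing a graph}

Write $x=(\zeta,e)\in\BBR^{n-1}\times\BBR$ and $X=(G,H)$.
For a Lipschitz semialgebraic $h\colon\BBR^{n-1}\to\BBR$, define
\begin{align}
    X_h(\zeta)&\isdef G(\zeta,h(\zeta)),\\
    \nu(\zeta)&\isdef H(\zeta,h(\zeta))-h'(\zeta;X_h(\zeta)),
\end{align}
where $h'(\zeta;v)$ is the one-sided directional derivative.
This derivative exists and is semialgebraic.
Note that $X_h$ is a locally Lipschitz semialgebraic vector field.

\begin{lemma}\label{lem:graph}
Let $p=(\zeta,h(\zeta))$.
The sign of $e-h$ on the immediate past of $p$ under $X$ is the negative of the sign of $\nu$ on the immediate past of $\zeta$ under $X_h$.
Moreover, for every semialgebraic $T\subset\BBR^{n-1}$,
\begin{align}
    \mu_X(\{e>h\})&=(-1)^n+\mu_{X_h}(\{\nu<0\}), \label{eq:epi}\\
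    \mu_X(\gr h|_T)&=\mu_{X_h}(T\cap\{\nu=0\}). \label{eq:gr}
\end{align}
\end{lemma}

\begin{proof}
Let $\zeta_0(t)$ be the backward trajectory of $X_h$ from $\zeta$, and let $\sigma=(\zeta_0,h(\zeta_0))$.
Then $\sigma$ is Lipschitz and, almost everywhere,
$\dot\sigma=-X(\sigma)+(0,\nu(\zeta_0))$.
Define $m(t)\isdef\int_0^t\nu(\zeta_0)$.
By Lemma \ref{lem:past}, $|m(t)|=\int_0^t|\nu(\zeta_0)|$ for small $t$.
Gronwall's inequality gives $\gamma_p-\sigma=O(|m|)$.
Substituting this bound in the integral equation yields
\begin{align*}
    \gamma_p(t)-\sigma(t)=-(0,m(t))+O(t|m(t)|).
\end{align*}
Since $h$ is Lipschitz, the value of $e-h$ at $\gamma_p(t)$ is $-m(t)(1+O(t))$.
This proves the statement about signs, and shows that $\gamma_p=\sigma$ when the signs are zero.

It follows that $\{e>h\}^-$ is the union of the open cell $\{e>h\}$ and the graph of $h$ over $\{\nu<0\}^-$.
Similarly, $(\gr h|_T)^-$ is the graph of $h$ over $(T\cap\{\nu=0\})^-$.
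\end{proof}

\subsection{Bounded sets}

We use the Lipschitz cell decomposition \cite{kurdyka,kp}.
It partitions a bounded semialgebraic set into finitely many semialgebraic pieces.
In suitable linear coordinates, each piece either lies in the graph of a Lipschitz semialgebraic function of $n-1$ variables, or is given by
\begin{align}
    l_i(x_1,\ldots,x_{i-1})<x_i<r_i(x_1,\ldots,x_{i-1}) \label{eq:cell}
\end{align}
for $i=1,\ldots,n$, where $l_i,r_i$ are Lipschitz and semialgebraic.
These functions may be taken to be defined everywhere, since McShane's extension formula preserves semialgebraicity.

\begin{lemma}\label{lem:bounded}
If $S$ is bounded and semialgebraic, and $X$ has no zero in the closure of $S$, then $\mu_X(S)=0$.
\end{lemma}

\begin{proof}
If $n=1$, then $S^-$ is a finite disjoint union of half-open intervals.
Let $n\geq2$ and assume the result in dimension $n-1$.
By additivity, it suffices to treat the two kinds of pieces.

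First, let $S=\gr h|_T$, where $h$ has Lipschitz constant $L$.
Over $T\cap\{\nu=0\}$ we have $|H|\leq L|G|$, and this inequality extends to the closure.
Thus $X_h$ has no zero there, and \eqref{eq:gr} gives $\mu_X(S)=0$.

Next, let $S$ be given by \eqref{eq:cell}, with Lipschitz constant $L$.
Consider the nonempty open cone of vectors $\lambda$ with $\lambda_i>L|(\lambda_1,\ldots,\lambda_{i-1})|$ for all $i$.
Along such a $\lambda$, each of the functions $x_i-l_i$, $x_i-r_i$, and $x_i$ increases at a rate bounded away from zero.
Their level sets are therefore Lipschitz graphs in the direction $\lambda$.

Fix two nonparallel vectors in the cone, and cut $S$ by a fine coordinate grid.
The parts on the grid hyperplanes contribute zero by the first case.
On the closure of each remaining part $S_0$, the field $X$ is nowhere parallel to one of the two vectors.
Taking that vector as the last coordinate axis, we obtain
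\begin{align*}
    S_0=\{h_1(\zeta)<e<h_2(\zeta)\},
\end{align*}
where $h_1\leq h_2$ are Lipschitz and semialgebraic.
The set $D=\{h_1<h_2\}$ is bounded, and $X_{h_1},X_{h_2}$ have no zeros in its closure.
The graph of $h_2$ over $D$ contributes zero by the first case.
Hence, by \eqref{eq:epi},
\begin{align*}
    \mu_X(S_0)&=\mu_X(\{e>h_1\})-\mu_X(\{e>h_2\})\\
    &=\mu_{X_{h_1}}(\{\nu_1<0\})-\mu_{X_{h_2}}(\{\nu_2<0\}).
\end{align*}
The parts of the last two sets inside $D$ contribute zero by induction.
Outside $D$ we have $h_1=h_2$ and $X_{h_1}=X_{h_2}$.
An open trajectory arc of one field that avoids $D$ is thus a trajectory arc of the other, and $\nu_1=\nu_2$ along it.
The parts outside $D$ therefore cancel.
\end{proof}

\subsection{Making large functions increase}

If $X$ is tangent to a $C^1$ submanifold $C$ and $\psi|_C$ is $C^1$, then $X\psi$ denotes the derivative of $\psi|_C$ along $X$.

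\begin{lemma}\label{lem:select}
Let $X$, $S$, and $\psi\colon\BBR^n\to\BBR$ be semialgebraic over a real closed subfield $\BBF\subset\BBR$, and let $\mu_X(S)\neq0$.
Then there is a $C^1$ submanifold $C\subset S$, semialgebraic over $\BBF$, such that
\begin{enumerate}
    \item[(i)] $\mu_X(C)\neq0$ and $X$ is tangent to $C$,
    \item[(ii)] $\psi|_C$ is $C^1$ and has constant sign, and
    \item[(iii)] on $C$, either $\psi$ is bounded above or $X\psi>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By cell decomposition and induction on dimension, $S$ is a finite disjoint union of submanifolds, defined over $\BBF$ and satisfying (ii), on each of which $X$ is everywhere tangent or nowhere tangent.
A nowhere tangent submanifold contains no immediate past, and so contributes zero.
Thus some piece $C_0$ satisfies (i) and (ii).

This reduction can be applied again to subsets of $C_0$.
It thus suffices to find a subset, defined over $\BBF$, that has nonzero $\mu_X$ and satisfies (iii).
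Let $D=\{x\in C_0:X\psi\leq0\}$.
If $\mu_X(C_0\setminus D)\neq0$, we are done.
Otherwise, $\mu_X(D)\neq0$.

For $p\in D^-$, the function $\psi(\gamma_p(t))$ is nondecreasing for small $t>0$.
Hence
\begin{align*}
    \psi^-(p)\isdef\lim_{t\downarrow0}\psi(\gamma_p(t))\in[-\infty,\infty)
\end{align*}
exists, and, for every real $M$,
\begin{align}
    (D\cap\{\psi\geq M\})^-=\{p\in D^-:\psi^-(p)\geq M\}. \label{eq:tail}
\end{align}
Lemma \ref{lem:past}, applied to the field $(X,0)$ in the variables $(x,M)$, shows that these sets form a semialgebraic family.
Thus $\psi^-$ is semialgebraic where it is finite.
Its fibers over all sufficiently large numbers have the same Euler characteristic $c$.
Since $\psi^-$ never equals $+\infty$, \eqref{eq:tail} gives, for a large integer $M$,
\begin{align*}
    \mu_X(D\cap\{\psi\geq M\})=c\,\chi([M,\infty))=0.
\end{align*}
Therefore $D\cap\{\psi<M\}$ is the required subset.
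\end{proof}

\subsection{From formal solutions to trajectories}

Consider an ordered field with a derivation and a convex valuation ring $\mathcal O$.
Call the elements of $\mathcal O$ \emph{finite}, and those of its maximal ideal \emph{infinitesimal}.
The field is a \emph{pre-$H$-field} \cite[Sec.~10.5]{adh} if
\begin{enumerate}
    \item[(H1)] $\psi>\mathcal O$ implies $\psi'>0$, and
    \item[(H2)] $\psi'\omega/\omega'$ is infinitesimal whenever $\psi$ is finite and $\omega\neq0$ is infinitesimal.
\end{enumerate}
The derivation is \emph{small} if it maps infinitesimals to infinitesimals.
A \emph{Hardy field} is a field of germs at $+\infty$ of real $C^1$ functions that is closed under differentiation.
Ordered by eventual sign, it is a pre-$H$-field with small derivation.

Certain pre-$H$-fields, namely the Liouville closed, $\omega$-free, newtonian $H$-fields of \cite{adh}, are called \emph{$H$-closed}.
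We need only the following facts about them.
\begin{enumerate}
    \item[(F1)] Every pre-$H$-field has an $H$-closed extension.
    For $\BBQ(s)$ with $s>\BBQ$ and $s'=1$, the extension can be chosen so that its constants are the real algebraic numbers \cite[Secs.~10.5, 11.7, 14.5]{adh}.
    \item[(F2)] All $H$-closed fields with small derivation satisfy the same first-order sentences in the language of ordered valued differential fields \cite[Sec.~16.6]{adh}.
    \item[(F3)] In an $H$-closed field, every definable set of tuples of constants is semialgebraic over the field of constants \cite[Sec.~16.6]{adh}.
    \item[(F4)] There is an $H$-closed Hardy field containing $\BBR$.
    One such field is constructed in \cite{vdh}, and every maximal Hardy field is one \cite{adh2}.
\end{enumerate}

\begin{lemma}\label{lem:real}
Let $K$ be an ordered differential field that contains an ordered subfield $\BBF\subset\BBR$ of constants.
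Assume that $\psi>\BBQ$ implies $\psi'>0$, and that $\rho'=1$ for some $\rho>\BBQ$.
Consider a finite Boolean combination of polynomial equations and inequalities in $(v,v')$ with coefficients in $\BBF$.
If it has a solution $v\in K^r$, then some $C^1$ function $v\colon[s_0,\infty)\to\BBR^r$ satisfies it at every point.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the convex hull of $\BBQ$, so that (H1) holds.
To verify (H2), let $\psi$ be finite, let $\omega\neq0$ be infinitesimal, and set $h=1/|\omega|$.
Given a rational $\varepsilon>0$, choose $q\in\BBQ$ with $\varepsilon<\psi-q<2\varepsilon$.
Both $h$ and $(\psi-q)h$ exceed $\BBQ$ and thus have positive derivatives.
Hence $\psi'>-2\varepsilon h'/h$.
The same holds for $-\psi$, so $|\psi'|<2\varepsilon|\omega'/\omega|$, which proves (H2).

By (F1), $K$ has an $H$-closed extension $K_1$.
Its derivation is small, by (H2) with $\omega=1/\rho$.
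For the same reason, the extension $K_0$ of $\BBQ(s)$ in (F1) has small derivation.

Regard the coefficients of the given condition as variables $c$, and let $\Psi(c)$ be the formula stating that a solution exists.
By (F3), on the constants of $K_0$, the formula $\Psi$ is equivalent to a quantifier-free formula $\Theta$ of ordered rings.
Real algebraic numbers are definable without parameters, so $\Theta$ may be taken to have integer coefficients.
By (F2), the same equivalence holds on the constants of $K_1$ and of the Hardy field in (F4).

For the actual coefficients $c$, the formula $\Psi(c)$ holds in $K_1$.
Hence $\Theta(c)$ holds in $\BBF$, and therefore $\Psi(c)$ holds in the Hardy field.
Representatives of the resulting germs satisfy the condition for all large $s$.
\end{proof}

\begin{theorem}\label{thm:traj}
Let $X$ be a locally Lipschitz semialgebraic vector field on $\BBR^n$, and let $S$ be a semialgebraic set with $\mu_X(S)\neq0$.
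Then some solution of $\dot x=X(x)$ stays in $S$ throughout its maximal forward interval of existence.
If $X$ has no zeros, this solution can be chosen to tend to infinity.
\end{theorem}

\begin{proof}
Assume first that $X$ has no zeros.
Let $\BBF\subset\BBR$ be a countable real closed field over which $X$ and $S$ are defined.
List all functions $\BBR^n\to\BBR$ that are semialgebraic over $\BBF$ as $\psi_1,\psi_2,\ldots$.
Repeated use of Lemma \ref{lem:select} gives nonempty submanifolds
\begin{align*}
    S\supset C_1\supset C_2\supset\cdots
\end{align*}
such that $C_j$ satisfies (i)--(iii) for $\psi_j$.

Identify two of these functions if they agree on some $C_j$.
By (ii), the equivalence classes form an ordered field $K\supset\BBF$.
Define $\partial\psi_j$ to be the class of $X\psi_j$ on $C_j$, extended by zero.
Since $X$ is tangent to every $C_l$, this derivative can be computed on any $C_l$ with $l\geq j$.
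Thus $\partial$ is a well-defined derivation of $K$ that vanishes on $\BBF$, and the coordinate functions satisfy $\partial x=X(x)$.
By (iii), $\psi>\BBQ$ implies $\partial\psi>0$.

By Lemma \ref{lem:bounded}, no $C_j$ is bounded.
Hence $\rho\isdef|x|^2$ exceeds $\BBQ$ in $K$, and $\kappa\isdef\partial\rho>0$.
With the derivation $\psi'\isdef\kappa^{-1}\partial\psi$, the field $K$ satisfies the assumptions of Lemma \ref{lem:real}, and
\begin{align}
\begin{gathered}
    x\in S,\qquad \kappa>0,\qquad 2x^\rmT x'=1,\\
    (x,\kappa x')\in\gr X.
\end{gathered}
\label{eq:formal}
\end{align}
There are thus real functions $x(s),\kappa(s)$ that satisfy \eqref{eq:formal} for all large $s$.
The change of time $dt=ds/\kappa(s)$ turns $x$ into a solution of $\dot x=X(x)$ in $S$.
Since $|x(s)|^2-s$ is constant, this solution tends to infinity and cannot be continued.

In general, apply the first case to the field $(X,1)$ on $\BBR^{n+1}$.
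It has no zeros, and $\mu_{(X,1)}(S\times\BBR)=-\mu_X(S)\neq0$.
Along the resulting solution, either time or $|x|$ tends to infinity, so $x$ is a maximal forward solution.
\end{proof}

\begin{remark}
Since $\mu_X(\BBR^n)=(-1)^n$, every polynomial vector field on $\BBR^n$ with no equilibrium has a trajectory that tends to infinity.
This is false for smooth vector fields on $\BBR^3$ \cite{jy}.
An index formula for polynomial fields with bounded forward trajectories was proved in \cite{cl} under a genericity assumption.
\end{remark}

\subsection{Closed-loop Analysis}

We now return to \eqref{eq:plant}, \eqref{eq:ctrl}.
The controller state is allowed to be confined to a set $\mathcal Z$, as happens with positive adaptive gains or with projection.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:plant} and the controller \eqref{eq:ctrl}, where $f,\alpha,\beta$ are locally Lipschitz and semialgebraic, and let $b_+>0>b_-$.
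Let $\mathcal Z\subset\BBR^k$ be an open semialgebraic set with $\chi(\mathcal Z)\neq0$ such that $\BBR\times\mathcal Z$ is forward invariant for both gains, for example $\mathcal Z=\BBR^k$.
Let $w\colon\BBR\to\BBR$ be a solution of $\dot w=f(w)$.
Then, for at least one $b\in\{b_+,b_-\}$, there is a closed-loop solution in $\BBR\times\mathcal Z$, with maximal forward interval $[t_0,T)$, such that
\begin{align}
    y(t)\geq w(t)\quad\text{for all }t\in[t_0,T). \label{eq:bad}
\end{align}
\end{theorem}

\begin{proof}
The orbit $I\isdef w(\BBR)$ is a point or an open interval.
Thus $\Sigma\isdef I\times\mathcal Z$ satisfies $\chi(\Sigma)\neq0$.
Treat $w$ as an additional state and define $e\isdef y-w$.
Let $X_\pm$ be the vector fields
\begin{align*}
    \dot w&=f(w),\qquad \dot z=\beta(w+e,z),\\
    \dot e&=f(w+e)-f(w)+b_\pm\alpha(w+e,z).
\end{align*}
Since $I$ is invariant and $\BBR\times\mathcal Z$ is open and forward invariant, the set $\Omega\isdef\Sigma\times\BBR$ satisfies $\Omega^-=\Omega$ for both fields.

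Apply Lemma \ref{lem:graph} with $h=0$.
The reduced field is $(f(w),\beta(w,z))$, which does not depend on the gain, and $\nu=b_\pm\alpha(w,z)$.
Partition $\Sigma$ into $\Sigma_+,\Sigma_0,\Sigma_-$ according to the sign of $\alpha$ on the immediate past under the reduced field.
Under $X_+$, a point of $\Sigma\times\{0\}$ has its immediate past in $\{e\geq0\}$ exactly when it lies over $\Sigma_-\cup\Sigma_0$.
Under $X_-$, it has its immediate past in $\{e>0\}$ exactly when it lies over $\Sigma_+$.
Since $\chi(\Sigma\times(0,\infty))=-\chi(\Sigma)$,
\begin{align*}
    \mu_{X_+}(\Omega\cap\{e\geq0\})&=-\chi(\Sigma)+\chi(\Sigma_-)+\chi(\Sigma_0),\\
    \mu_{X_-}(\Omega\cap\{e>0\})&=-\chi(\Sigma)+\chi(\Sigma_+).
\end{align*}
These two numbers add up to $-\chi(\Sigma)\neq0$, so one of them is nonzero.

For the corresponding gain, Theorem \ref{thm:traj} gives a maximal forward solution in $\Omega\cap\{e\geq0\}$.
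After a shift of time, its first component is the given function $w$.
Since $w$ is defined for all time, $(y,z)=(w+e,z)$ is a maximal forward solution of the closed loop.
\end{proof}

\begin{corollary}[Morse's conjecture]\label{cor:morse}
Let $a\geq0$, and let $\mathcal B$ be a nonempty set of nonzero gains.
There is a semialgebraic controller that regulates $\dot y=ay+bu$ for every $b\in\mathcal B$ if and only if all elements of $\mathcal B$ have the same sign.
\end{corollary}

\begin{proof}
If both signs occur, apply Theorem \ref{thm:main} with $\mathcal Z=\BBR^k$ and $w=e^{at}$.
The resulting solution either escapes in finite time or satisfies $y(t)\geq e^{at}$ for all $t\geq t_0$.

If all gains have sign $\sigma$, use the classical controller $u=-\sigma zy$, $\dot z=y^2$ \cite{morse,wb}.
The function $y^2+|b|(z-a/|b|)^2$ is constant along solutions.
Hence $y$, $z$, $\dot y$, and $\int_0^t y^2$ are bounded, and $y\to0$ by Barbalat's lemma.
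\end{proof}

\begin{remark}
The interior of a forward invariant set is forward invariant, and a nonempty open convex semialgebraic subset of $\BBR^k$ has $\chi=(-1)^k$.
Confining the controller state to an invariant ball, box, or orthant therefore does not help.
Also, if $f(y)=ay$ with $a>0$ and $w=e^{at}$, the solution in \eqref{eq:bad} is unbounded.
By continuous dependence, solutions that start near it have arbitrarily large peaks, even if they eventually converge.
\end{remark}

\section{Examples}
\label{sec:ex}

In this section, we show that Theorem \ref{thm:main} is sharp and apply it to plants of higher order.

\subsection{A Controller on the Punctured Plane}

Consider $\dot y=ay+bu$ with the polynomial controller
\begin{align*}
    u=z_1y,\quad \dot z_1=y^2(z_1-z_2),\quad \dot z_2=y^2(z_1+z_2),
\end{align*}
which generates a Nussbaum gain internally.
Let $\kappa(t)=\int_0^ty^2$ and $z(0)=r(\cos\vartheta,\sin\vartheta)$.
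Then $z_1=re^\kappa\cos(\kappa+\vartheta)$, and
\begin{align*}
    \tfrac12y^2=\tfrac12y(0)^2+a\kappa+br\int_0^\kappa e^s\cos(s+\vartheta)\,ds.
\end{align*}
If $br\neq0$, the right-hand side is negative for some $\kappa>0$.
Thus, as in \cite{nussbaum,wb}, $\kappa$ is bounded, all states are bounded, and $y\to0$.

This controller succeeds for every $b\neq0$ on the invariant set $\mathcal Z=\BBR^2\setminus\{0\}$, for which $\chi(\mathcal Z)=0$.
Hence the assumption on $\chi(\mathcal Z)$ cannot be dropped, and Theorem \ref{thm:main} does not exclude controllers that rely on a special initialization.
On $\mathcal Z=\BBR^2$, the controller can fail only for $z(0)=0$, where $y=y(0)e^{at}$.
Thus the growth rate in \eqref{eq:bad} cannot be improved, and the failing initial states can have measure zero.

\subsection{Linear Plants with One Unknown Actuator Sign}

Consider
\begin{align}
    \dot x=Ax+bB_1u_1+B_2u_2, \label{eq:lin}
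\end{align}
where $x\in\BBR^n$ is measured, $u_1$ is scalar, and $B_2$ may be zero.
For two gains of opposite sign, semialgebraic controllers succeed only when linear ones do.

\begin{theorem}\label{thm:lin}
Let $(A,[B_1\ B_2])$ be stabilizable and let $b_+>0>b_-$.
The following are equivalent.
\begin{enumerate}
    \item[(i)] One locally Lipschitz semialgebraic dynamic state feedback regulates \eqref{eq:lin} for both gains.
    \item[(ii)] $\operatorname{rank}[A-aI\ \ B_2]=n$ for every real $a\geq0$.
    \item[(iii)] One linear time-invariant dynamic state feedback exponentially stabilizes \eqref{eq:lin} for both gains.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (iii) implies (i).

If (ii) fails, there are $a\geq0$ and a real row vector $\ell\neq0$ with $\ell A=a\ell$ and $\ell B_2=0$.
By stabilizability, we may assume that $\ell B_1=1$.
Let $y=\ell x$ and $\xi=x-B_1y\in\ker\ell$.
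Then
\begin{align*}
    \dot y=ay+bu_1,\qquad \dot\xi=(I-B_1\ell)(Ax+B_2u_2).
\end{align*}
The second equation does not contain $b$, so $\xi$ can be included in $z$.
By Corollary \ref{cor:morse}, (i) fails.

The remaining implication is classical simultaneous stabilization.
Assume (ii), and choose $u_2=K_2x$ to stabilize the reachable subspace of $(A,B_2)$.
Modulo its stable subspace, the resulting system is controllable from $u_1$.
It thus has the companion form $d(\frac{d}{dt})\eta=bu_1$, where $d$ is monic and its roots lie in the closed right half-plane.
By (ii), none of them is real.
If $d=1$, take $u_1=0$.

Otherwise, we use the interpolation theorem of \cite{ybl}; see also \cite{vidyasagar}.
Finitely many conjugate-symmetric interpolation conditions in the extended closed right half-plane, with nonzero values and possibly with derivatives, can be met by a stable proper real rational function with a stable proper inverse, provided that the values at the real points have one sign.
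Prescribe the value $1$ at infinity and the constant $b_+/b_-$ modulo $d$.
Infinity is the only real point.
There are thus monic Hurwitz polynomials $H_\pm$ of equal degree and a monic polynomial $q$ with
\begin{align*}
    b_+H_--b_-H_+=(b_+-b_-)\,dq.
\end{align*}
Set $p=(H_+-H_-)/(b_+-b_-)$, so that $dq+b_\pm p=H_\pm$.
Since $\deg p<\deg d+\deg q$, the law $u_1=-(p/q)\eta$ is realized by a dynamic state feedback of order $\deg q$.
Its closed-loop characteristic polynomials are $H_\pm$, and the remaining modes are stable.
\end{proof}

\subsection{Bicopter}

The bicopter model of \cite{pg} is
\begin{gather*}
    \ddot r_1=-\theta_1F\sin\phi,\qquad \ddot r_2=\theta_1F\cos\phi-g,\\
    \ddot\phi=\theta_2M,
\end{gather*}
where $(r_1,r_2)$ is the position, $\phi$ is the roll angle, and $F$ and $M$ are the force and the moment.
The gains $\theta_1,\theta_2$ are the reciprocals of the mass and the inertia.
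A negative value models a reversed actuator.

First, consider a locally Lipschitz controller that is semialgebraic in the plant state, $\sin\phi$, $\cos\phi$, and its own state $z$, which includes any dynamic extension.
Assume that it commands $M=0$ whenever $r_1=\dot r_1=\phi=\dot\phi=0$.
Vertical flight is then invariant, and on it $y=-\dot r_2$ satisfies $\dot y=g+\theta_1(-F)$.
Include $r_2$ in $z$ and apply Theorem \ref{thm:main} with $w=gt$.
For one of any two values of $\theta_1$ of opposite sign, some motion satisfies $\dot r_2(t)\leq-gt$ for as long as it exists.

Next, consider a semialgebraic roll controller that measures only $\phi$ and $\dot\phi$.
Let $y=\dot\phi$, include $\phi$ in $z$, and let $w$ be any constant $c$.
For one of any two values of $\theta_2$ of opposite sign, some motion satisfies $\dot\phi\geq c$ for as long as it exists.

For controllers of these two types, the signs assumed in \cite{pg} are therefore needed even if the mass and the inertia are known exactly.
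We make no claim about general coupled controllers, since $\sin\phi$ is not a semialgebraic function of $\phi$.

\section{Conclusions}
\label{sec:concl}

This paper proved Morse's conjecture for locally Lipschitz semialgebraic controllers of every finite order.
Within this class, a first-order linear plant that is not asymptotically stable can be regulated from all initial states exactly when the sign of its input gain is known.
Additional estimates, filters, and dynamic extensions cannot replace that sign.
The proof also gives a general criterion for a semialgebraic system to have a trajectory that remains in a prescribed set.

Two questions are left open.
The first is whether the result extends to controllers that also use exponentials and logarithms.
The second is whether, for $\dot y=Bu$ with a square matrix $B$, any two matrices whose determinants have opposite signs give the same obstruction.

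\begin{thebibliography}{99}

\bibitem{kkk} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{pg} J. M. Portella Delgado and A. Goel, ``Singularity-free backstepping-based adaptive control of a bicopter with unknown mass and inertia,'' arXiv:2409.13081, 2024.

\bibitem{dads} I. Karafyllis and M. Krsti\'c, ``DADS under unknown input coefficients,'' arXiv:2510.04117, 2025.

\bibitem{morse} A. S. Morse, ``Recent problems in parameter adaptive control,'' in \emph{Outils et Mod\`eles Math\'ematiques pour l'Automatique, l'Analyse de Syst\`emes et le Traitement du Signal}, vol. 3. CNRS, 1983, pp. 733--740.

\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems \& Control Letters}, vol. 3, pp. 243--246, 1983.

\bibitem{wb} J. C. Willems and C. I. Byrnes, ``Global adaptive stabilization in the absence of information on the sign of the high frequency gain,'' in \emph{Analysis and Optimization of Systems}. Springer, 1984, pp. 49--57.

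\bibitem{martensson} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol. 6, pp. 87--91, 1985.

\bibitem{survey} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449, 2023.

\bibitem{sk} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Automatic Control}, vol. 58, pp. 1107--1122, 2013.

\bibitem{lu} K. Lu, Z. Lyu, Y. Mo, Y. Hong, and H. Yu, ``Extremum seeking nonovershooting control of strict-feedback systems under unknown control direction,'' arXiv:2601.09998, 2026.

\bibitem{kz} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{kvalheim} M. D. Kvalheim, ``Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions,'' arXiv:2503.10828, 2025.

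\bibitem{conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem{pugh} C. C. Pugh, ``A generalized Poincar\'e index formula,'' \emph{Topology}, vol. 7, pp. 217--226, 1968.

\bibitem{lzz} J. Liu, N. Zhan, and H. Zhao, ``Computing semi-algebraic invariants for polynomial dynamical systems,'' in \emph{Proc. EMSOFT}, 2011, pp. 97--106.

\bibitem{adh} M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, \emph{Asymptotic Differential Algebra and Model Theory of Transseries}, Annals of Mathematics Studies 195. Princeton University Press, 2017.

\bibitem{adh2} M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, ``The theory of maximal Hardy fields,'' arXiv:2408.05232, 2024.

\bibitem{vdh} J. van der Hoeven, ``Transserial Hardy fields,'' \emph{Ast\'erisque}, vol. 323, pp. 453--487, 2009.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

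\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{kurdyka} K. Kurdyka, ``On a subanalytic stratification satisfying a Whitney property with exponent 1,'' in \emph{Real Algebraic Geometry}, Lecture Notes in Mathematics 1524. Springer, 1992, pp. 316--322.

\bibitem{kp} K. Kurdyka and A. Parusi\'nski, ``Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture,'' \emph{Advanced Studies in Pure Mathematics}, vol. 43, pp. 137--177, 2006.

\bibitem{jy} G. S. Jones and J. A. Yorke, ``The existence and nonexistence of critical points in bounded flows,'' \emph{J. Differential Equations}, vol. 6, pp. 238--246, 1969.

\bibitem{cl} A. Cima and J. Llibre, ``Bounded polynomial vector fields,'' \emph{Trans. Amer. Math. Soc.}, vol. 318, pp. 557--579, 1990.

\bibitem{ybl} D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol. 10, pp. 159--173, 1974.

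\bibitem{vidyasagar} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\end{thebibliography}

\end{document}
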